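# What Linear Readouts Reveal about the Procrustes Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neural representations can be compared by aligning them, as the Procrustes shape distance does, or by asking whether their linear readouts agree. Harvey, Lipshutz and Williams related these approaches through upper and lower bounds that involve a participation ratio and can differ by an arbitrarily large factor. We close this gap by letting the readouts track a target over time. The squared Procrustes distance is exactly $\sum_{j\ge1}d_j/j$, where $d_j$ is the average squared disagreement between the readouts in round $j$ of a simple decoding experiment. The first $k$ rounds determine it within a factor $1+1/k$, regardless of dimension, spectrum or regularization, and the resulting interval always lies inside the earlier one. We also prove that the order $1/k$ is optimal. The key step is a monotonicity property of the angles between the Cayley transforms of two positive semidefinite matrices.

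## 1 Introduction

Measures of representational similarity are often motivated by geometry. The Procrustes distance is the error left after rotating one set of neural responses onto another [17], and centered kernel alignment (CKA) compares inner products between responses [12]. Others, such as GULP [3], are motivated by linear prediction. Harvey, Lipshutz and Williams [10] showed that CKA, GULP and canonical correlation analysis all measure the average agreement between optimal linear readouts.

For the Procrustes distance they obtained a looser connection. Their main result [10, Proposition 3] bounds it from both sides using the Fuchs–van de Graaf [6] and Powers–Størmer [15] inequalities. The lower bound scales as the square of the upper bound, so their ratio diverges as the representations become similar. Recent work by Yamins and Nayebi [18] also passes from CKA to the Procrustes distance through the Powers–Størmer inequality.

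Matrix analysis provides comparisons up to a constant factor. The squared Frobenius distance between the square roots of two kernel matrices is within a factor two of the squared Procrustes distance [1] (see also [9]), and no Hilbert space embedding achieves a smaller factor [4]. Liu [14] gives related comparisons for quantum triangular discrimination. Cheng and Liu [5] recently strengthened the Powers–Størmer inequality using a harmonic mean.

Can the behavior of linear readouts determine the Procrustes distance to any desired accuracy? We show that it can, and we find how much decoding is required. We first express the distance exactly as a series of average decoding distances. We then show that $k$ terms, suitably weighted, tighten both bounds of [10] and leave a gap of at most a factor $1+1/k$. One round gives the factor two, which is the best possible from one round, and every $k\ge2$ goes below it.

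## 2 Framework for Decoding over Time

Let $X\in\mathbb R^{M\times N_X}$ and $Y\in\mathbb R^{M\times N_Y}$ hold mean-centered responses to $M$ stimuli. A scalar added to a matrix stands for that multiple of the identity, and $\|\cdot\|_*$ is the nuclear norm.

### 2.1 Optimal readouts and the existing bounds

We adopt the setting of [10]. Given a positive definite penalty matrix $G(X)$ and a target $z\in\mathbb R^M$, the optimal weights are $w^*=\frac1M G(X)^{-1}X^\top z$. The readout is $Xw^*=K_Xz$, where

$$K_X=\tilde X\tilde X^\top,\qquad \tilde X=\tfrac1{\sqrt M}XG(X)^{-1/2}.$$

Define $v^*$, $K_Y$ and $\tilde Y$ from $Y$ in the same way. The target is random with $\mathbb E[zz^\top]=I$.

The Procrustes distance is $\mathcal P=\min_R\|\tilde X-\tilde YR\|_F$, where $R$ is orthogonal and the narrower matrix is padded with zeros. Taking $G=I$ gives the distance between the raw responses, divided by $\sqrt M$. By [9, Theorem 1],

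$$\mathcal P^2=s-2\mathcal F,\qquad s=\operatorname{Tr}K_X+\operatorname{Tr}K_Y,\qquad \mathcal F=\|K_X^{1/2}K_Y^{1/2}\|_*. \tag{1}$$

Let $\Delta=K_X-K_Y$, with participation ratio $\mathcal R_\Delta=\|\Delta\|_*^2/\|\Delta\|_F^2$. The bounds of [10] are

$$s-\sqrt{s^2-T^2}\ \le\ \mathcal P^2\ \le\ T,\qquad T:=\|\Delta\|_*=\sqrt{\mathcal R_\Delta\,\mathbb E\|Xw^*-Yv^*\|^2}. \tag{2}$$

The quantities in (2) cannot determine $\mathcal P^2$ within any constant factor. Consider the two pairs of kernels

$$\tfrac12\operatorname{diag}(1+\epsilon,1-\epsilon,0),\ \ \tfrac12\operatorname{diag}(1-\epsilon,1+\epsilon,0)
\qquad\text{and}\qquad
\operatorname{diag}(\epsilon,0,1-\epsilon),\ \ \operatorname{diag}(0,\epsilon,1-\epsilon),$$

written in an orthonormal basis of mean-zero vectors. The pairs have the same traces and the same $\Delta$. The first attains the lower bound, $2-2\sqrt{1-\epsilon^2}\approx\epsilon^2$, and the second attains the upper bound, $2\epsilon$. To close the gap we must observe more of the readouts' behavior.

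### 2.2 Readouts that track a changing target

Let the target $z(t)$ vary in time, and let the weights move along the optimal weights for the current residual:

$$\dot w(t)=\tfrac1M G(X)^{-1}X^\top\big(z(t)-Xw(t)\big),\qquad w(-\infty)=0. \tag{3}$$

This is gradient flow on the squared error, preconditioned by $G(X)^{-1}$. When $G$ is a multiple of $I$, it is the usual delta rule. The readout is

$$Xw(t)=\int_0^\infty K_Xe^{-rK_X}z(t-r)\,dr .$$

The weights $v(t)$ follow the same rule with $Y$ in place of $X$. In each round of the following experiment, both readouts receive the same target.

**Round 1.** The target is a pulse $z\,\delta(t)$. It sets the weights to $w^*$ and $v^*$ at time zero, after which they relax.

**Round $j+1$.** Let $e_j(t)=Xw_j(t)-Yv_j(t)$ be the disagreement in round $j$. The new target is this disagreement played backwards, $e_j(-t)$.

Time-reversed replay is a known way to run a power iteration on a linear system [16]. We record the average squared decoding distance in each round:

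$$d_j=\mathbb E\int_{-\infty}^{\infty}\|Xw_j(t)-Yv_j(t)\|^2\,dt .$$

The decoding distance in (2) is the integrand of $d_1$ at $t=0^+$. The experiment uses only the outputs of the readouts and never aligns the two populations.

**Proposition 1.** *For real $\omega\ne0$, let $\Gamma(\omega)=K_X(K_X+i\omega)^{-1}-K_Y(K_Y+i\omega)^{-1}$. Then*

$$d_j=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{Tr}\big[(\Gamma^*\Gamma)^j\big]\,d\omega=\frac1\pi\int_0^\infty\operatorname{Tr}\big[(\Gamma^*\Gamma)^j\big]\,d\omega. \tag{4}$$

*Proof.* The disagreement is the convolution of the target with

$$\gamma(t)=\big(K_Xe^{-tK_X}-K_Ye^{-tK_Y}\big)\mathbf 1_{t\ge0}.$$

This function is bounded and integrable, and hence so is each $e_j$. Its Fourier transform is $\Gamma$, so $\hat e_1=\Gamma z$ and $\hat e_{j+1}=\Gamma\,\overline{\hat e_j}$. Since $\Gamma$ is a symmetric matrix, $\overline{\Gamma(\omega)}=\Gamma(\omega)^*=\Gamma(-\omega)$. Thus $\hat e_j=\Gamma\Gamma^*\Gamma\cdots z$ with $j$ matrix factors, and $\mathbb E\|\hat e_j\|^2=\operatorname{Tr}[(\Gamma^*\Gamma)^j]$. This is even in $\omega$, and Plancherel's theorem gives (4). ∎

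## 3 Interpretations of the Procrustes Distance

The rounds together account for the Procrustes distance exactly.

**Proposition 2.** *For all $X$, $Y$ and $G$,*

$$\mathcal P^2=\sum_{j=1}^\infty\frac{d_j}{j}. \tag{5}$$

*Proof.* Here and in all later proofs, write $A=K_X$ and $B=K_Y$. For $\omega>0$, the Cayley transforms

$$W_A=(A-i\omega)(A+i\omega)^{-1},\qquad W_B=(B-i\omega)(B+i\omega)^{-1}$$

are unitary, and $\Gamma=\frac12(W_A-W_B)$. Put $\Lambda=\frac12(W_A+W_B)$. Multiplying out gives

$$(A+i\omega)\,\Gamma\,(B+i\omega)=i\omega\Delta,\qquad (A+i\omega)\,\Lambda\,(B+i\omega)=AB+\omega^2. \tag{6}$$

The eigenvalues of $AB$ are $\sigma_m^2$, where the $\sigma_m$ are the singular values of $A^{1/2}B^{1/2}$. Hence $\Lambda$ is invertible.

Let $V=W_AW_B^*$, so that $\Gamma=\frac12(V-I)W_B$ and $\Lambda=\frac12(V+I)W_B$. The unitary matrix $V$ does not have the eigenvalue $-1$. We may therefore write its eigenvalues as

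$$e^{2i\vartheta_m(\omega)},\qquad |\vartheta_m(\omega)|<\pi/2,\qquad m=1,\dots,M .$$

The singular values of $\Gamma$ are $|\sin\vartheta_m|<1$, and those of $\Lambda$ are $\cos\vartheta_m$. Let $x_m$ and $y_m$ be the eigenvalues of $A$ and $B$. Taking determinants in (6),

$$\begin{aligned}
\sum_{j\ge1}\frac1j\operatorname{Tr}\big[(\Gamma^*\Gamma)^j\big]
&=-\sum_m\log\cos^2\vartheta_m=-\log|\det\Lambda|^2\\
&=\sum_m\Big[\log\Big(1+\frac{x_m^2}{\omega^2}\Big)+\log\Big(1+\frac{y_m^2}{\omega^2}\Big)-2\log\Big(1+\frac{\sigma_m^2}{\omega^2}\Big)\Big].
\end{aligned}$$

For $c\ge0$ we have $\frac1\pi\int_0^\infty\log(1+c^2/\omega^2)\,d\omega=c$. Monotone convergence and (4) now give $\sum_jd_j/j=s-2\mathcal F$, which equals $\mathcal P^2$ by (1). ∎

Writing a sum of square roots as a frequency integral of a log-determinant is a familiar device in many-body physics [7]. The integral of $-\log\det(I-\Gamma^*\Gamma)$ also appears in robust control, where it is known to equal an exponential-of-quadratic cost [8]. That connection yields a second interpretation, which needs no replay. We prove it in Appendix A.4.

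**Corollary 1.** *Let both readouts start from zero at time zero and track the same standard Gaussian white noise under (3). Then*

$$\mathcal P^2=\lim_{L\to\infty}\frac2L\log\mathbb E\exp\Big(\frac12\int_0^L\|Xw(t)-Yv(t)\|^2\,dt\Big).$$

The squared Procrustes distance is thus an exponential average of the disagreement between readouts, which gives extra weight to the targets on which they differ most.

## 4 Relating Shape to Finitely Many Rounds of Decoding

Proposition 2 does not say how many rounds are needed. We now give a guarantee that is uniform over all representations.

Let $U_k$ be the Chebyshev polynomial defined by $U_k(\cos\phi)=\sin((k+1)\phi)/\sin\phi$. Since $U_k^2$ is even and $U_k(1)=k+1$, there are unique coefficients $c_{k,j}$ with

$$1-\frac{U_k(x)^2}{(k+1)^2}=(1-x^2)\sum_{j=1}^k j\,c_{k,j}\,x^{2j-2}. \tag{7}$$

Define the *$k$-round decoding distance* by $\mathcal D_k^2=\sum_{j=1}^kc_{k,j}d_j$. The weights depend only on $k$. The first three cases are shown below, together with the guarantee from our main result.

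| Rounds $k$ | $\mathcal D_k^2$ | Bounds on $\mathcal P^2/\mathcal D_k^2$ |
|---|---|---|
| 1 | $d_1$ | $[1,\,2]$ |
| 2 | $\frac89(d_1+d_2)$ | $[1,\,3/2]$ |
| 3 | $d_1+\frac43d_3$ | $[1,\,4/3]$ |

**Proposition 3 (main result).** *For all $X$, $Y$, $G$ and every $k\ge1$,*

$$\mathcal D_k^2\ \le\ \mathcal P^2\ \le\ \Big(1+\frac1k\Big)\mathcal D_k^2 . \tag{8}$$

*Moreover, with $\mathcal L_k=\max\big\{\mathcal D_k^2,\ s-\sqrt{s^2-2sd_1}\big\}$, the new bounds lie inside those of (2):*

$$s-\sqrt{s^2-T^2}\ \le\ \mathcal L_k\ \le\ \mathcal P^2\ \le\ \Big(1+\frac1k\Big)\mathcal D_k^2\ \le\ T. \tag{9}$$

*The last two inequalities are equalities when $K_XK_Y=0$.*

No rank, participation ratio, trace or condition number appears in (8). For $k=1$, the last inequality of (9) is equivalent to the harmonic-mean upper bound of Cheng and Liu [5, Theorem 4.2] with equal weights, and the other inequalities are elementary. Our contribution is the exact identity (5) and the extension to every $k$, which needs a different argument.

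The proof is in Appendices A.1 and A.2. We construct a function $h$ on $(0,\pi/2)$ that is bounded by $T$ and has mean $\mathcal P^2$, and we show that each $d_j$ is a weighted integral of $h$. The central fact is that $h$ is nonincreasing. It therefore cannot concentrate near $\pi/2$, where the early rounds are insensitive to it.

Could different weights, or a different linear experiment of the same length, do substantially better? Call any number of the form

$$\operatorname{Tr}\big[f_1(K_X)g_1(K_Y)\cdots f_k(K_X)g_k(K_Y)\big]$$

a *statistic of depth $k$*, where the $f_j,g_j:[0,\infty)\to\mathbb C$ are arbitrary. Expanding (4) shows that these statistics determine $d_1,\dots,d_k$. Those of depth one already determine both spectra, the decoding distance in (2), and $\|K_X^{1/2}-K_Y^{1/2}\|_F$.

**Proposition 4.** *For every $k\ge1$ there are two pairs of representations, with $G=I$ and kernels of unit trace, that have the same dimensions, the same $\mathcal R_\Delta$ and the same statistics of depth $k$, but whose Procrustes distances satisfy*

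$$\mathcal P'^2>\mathcal P^2+\frac1{15k}\ \ge\ \Big(1+\frac1{30k}\Big)\mathcal P^2 .$$

*For $k=1$ there are also pairs agreeing in all these respects with $\mathcal P'^2/\mathcal P^2$ arbitrarily close to $2$.*

The proof is in Appendix A.3. The factor in (8) is therefore exactly optimal for $k=1$, and its excess $1/k$ is optimal up to a constant for all $k$. This holds among arbitrary functions of the statistics, even when the participation ratio is supplied.

The first round also has a consequence for the static readouts of [10]. Let $w_a^*$ be the optimal weights for the penalty $G(X)+\frac aMX^\top X$, which adds a cost on readout activity, and define $v_a^*$ likewise.

**Corollary 2.** *For all $X$, $Y$ and $G$,*

$$\mathcal P^2\le\int_0^\infty\mathbb E\|Xw_a^*-Yv_a^*\|^2\,da\le\min\{2\mathcal P^2,\,T\}.$$

The proof is in Appendix A.4. For $G=I$, substituting $\lambda=1/a$ turns the integral into $\int_0^\infty\mathrm{GULP}_\lambda^2\,d\lambda$. The area under the squared GULP curve is thus within a factor two of $\mathcal P^2$. This complements the empirical correlation between the two measures reported in [3].

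## 5 Discussion

The gap between shape and decoding in (2) comes from observing the readouts at a single instant. Once they track a target over time, their disagreement determines the Procrustes distance exactly. Relative accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ rounds in the worst case, and the sufficient number does not grow with the number of neurons or stimuli.

These results concern what the distance means. When the responses are available, a singular value decomposition remains the direct way to compute it. For $k\ge2$, we have located the best possible factor only between $1+\frac1{30k}$ and $1+\frac1k$. We have also assumed isotropic targets and a finite stimulus set. Correlated targets and the population limit remain to be studied.

## References

1. H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Commun. Math. Phys.* 81, 1981.
2. S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1914.
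3. E. Boix-Adserà, H. Lawrence, G. Stepaniants and P. Rigollet. GULP: a prediction-based metric between representations. *NeurIPS*, 2022.
4. J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241.
5. H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.
6. C. A. Fuchs and J. van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Trans. Inf. Theory* 45, 1999.
7. F. Furche. Developing the random phase approximation into a practical post-Kohn–Sham correlation model. *J. Chem. Phys.* 129, 2008.
8. K. Glover and J. C. Doyle. State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity. *Systems Control Lett.* 11, 1988.
9. S. E. Harvey, B. W. Larsen and A. H. Williams. Duality of Bures and shape distances with implications for comparing neural representations. arXiv:2311.11436.
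10. S. E. Harvey, D. Lipshutz and A. H. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197.
11. D. Jackson. Über eine trigonometrische Summe. *Rend. Circ. Mat. Palermo* 32, 1911.
12. S. Kornblith, M. Norouzi, H. Lee and G. Hinton. Similarity of neural network representations revisited. *ICML*, 2019.
13. P.-C. Liu, C. Hirche and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065.
14. Y. Liu. Quantum state testing beyond the polarizing regime and quantum triangular discrimination. arXiv:2303.01952.
15. R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.* 16, 1970.
16. B. Wahlberg, M. B. Syberg and H. Hjalmarsson. Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica* 46, 2010.
17. A. H. Williams, E. Kunz, S. Kornblith and S. W. Linderman. Generalized shape metrics on neural representations. *NeurIPS*, 2021.
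18. D. Yamins and A. Nayebi. Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.

## A Appendix

### A.1 A monotone profile of angles

We keep the notation from the proof of Proposition 2. For $0<\theta<\pi/2$, define

$$h(\theta)=\tan\theta\int_0^\infty\#\{m:|\vartheta_m(\omega)|>\theta\}\,d\omega .$$

We study $h$ by counting eigenvalues, in the spirit of layer-cake formulas for quantum divergences [13]. Write $n_+(S)$ for the number of positive eigenvalues of a symmetric matrix $S$.

**Lemma 1.** *For $\omega,\tau>0$,*

$$\#\{m:\tan\vartheta_m(\omega)>\tau\}=n_+\big(Q(\tau)\big),\qquad Q(\tau)=\Big(1+\frac\tau\omega A\Big)^{-1}(A-\omega\tau)-B .$$

*Proof.* The matrix $\Gamma\Lambda^{-1}=(V-I)(V+I)^{-1}$ is normal, with eigenvalues $i\tan\vartheta_m$. Hence the number of $m$ with $\tan\vartheta_m=\tau$ is $\dim\ker(\Gamma-i\tau\Lambda)$. By (6),

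$$(A+i\omega)(\Gamma-i\tau\Lambda)(B+i\omega)=i\big[\omega\Delta-\tau(AB+\omega^2)\big]=i(\omega+\tau A)\,Q(\tau).$$

That number therefore equals $\dim\ker Q(\tau)$.

The matrix $Q(\tau)$ is symmetric, and

$$Q'(\tau)=-\Big(\omega+\frac{A^2}{\omega}\Big)\Big(1+\frac\tau\omega A\Big)^{-2}\prec0 .$$

Its ordered eigenvalues are thus continuous and strictly decreasing in $\tau$. They are all negative once $\omega\tau>\|A\|_{\mathrm{op}}$. Each eigenvalue that is positive at $\tau$ vanishes at exactly one $\tau'>\tau$, and the others vanish at no such $\tau'$. Hence $n_+(Q(\tau))=\sum_{\tau'>\tau}\dim\ker Q(\tau')$, which proves the claim. ∎

**Lemma 2.** *The function $h$ is nonincreasing, and $0\le h\le T$.*

*Proof.* For $\ell>0$ and $\eta\ge0$, define

$$S_{A,B}(\ell,\eta)=(1+\eta\ell)\big[(1+\eta A)^{-1}(A-\ell)-B\big].$$

Set $\tau=\tan\theta$ and substitute $\ell=\omega\tau$ in the definition of $h$. The matrix $Q(\tau)$ is then a positive multiple of $S_{A,B}(\ell,\tau^2/\ell)$. Exchanging $A$ and $B$ replaces $V$ by $V^*$, which negates every angle. Applying Lemma 1 in both orders gives

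$$h(\theta)=\int_0^\infty\Big[n_+\big(S_{A,B}(\ell,\tau^2/\ell)\big)+n_+\big(S_{B,A}(\ell,\tau^2/\ell)\big)\Big]\,d\ell . \tag{10}$$

Since $B\succeq0$, differentiation gives

$$\frac{\partial}{\partial\eta}S_{A,B}(\ell,\eta)=-(A-\ell)^2(1+\eta A)^{-2}-\ell B\preceq0,$$

and the same holds with $A$ and $B$ exchanged. For each $\ell$, the integrand in (10) is therefore nonincreasing in $\tau$, and so is $h$. Comparing with $\eta=0$,

$$h(\theta)\le\int_0^\infty\big[n_+(\Delta-\ell)+n_+(-\Delta-\ell)\big]\,d\ell=\|\Delta\|_*=T. \qquad∎$$

Write $\langle f\rangle=\frac2\pi\int_0^{\pi/2}f(\theta)\,d\theta$, and let $J_k(\theta)=U_k(\sin\theta)^2/(k+1)^2$.

**Lemma 3.** *We have $\mathcal P^2=\langle h\rangle$ and $\mathcal D_k^2=\langle(1-J_k)h\rangle$.*

*Proof.* By (4) and Tonelli's theorem,

$$d_j=\frac1\pi\int_0^\infty\sum_m\sin^{2j}\vartheta_m(\omega)\,d\omega
=\frac1\pi\int_0^{\pi/2}2j\sin^{2j-1}\theta\,\cos\theta\,\frac{h(\theta)}{\tan\theta}\,d\theta
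=j\,\big\langle\cos^2\theta\,\sin^{2j-2}\theta\;h\big\rangle .$$

Since $\sum_{j\ge1}\cos^2\theta\,\sin^{2j-2}\theta=1$, the first claim follows from (5). The second follows from (7) with $x=\sin\theta$. ∎

### A.2 Proof of Proposition 3

#### A.2.1 Lower bounds

Since $J_k\ge0$ and $h\ge0$, Lemma 3 gives $\mathcal D_k^2\le\mathcal P^2$.

For the other term in $\mathcal L_k$, take orthonormal eigenbases $Ap_m=x_mp_m$ and $Bq_r=y_rq_r$. Let $O$ be the orthogonal matrix with entries $O_{mr}=p_m^\top q_r$. For any real function $f$, we have $p_m^\top(f(A)-f(B))q_r=(f(x_m)-f(y_r))O_{mr}$, so

$$\|f(A)-f(B)\|_F^2=\sum_{m,r}O_{mr}^2\big(f(x_m)-f(y_r)\big)^2. \tag{11}$$

Take $f(x)=xe^{-tx}$ and integrate over $t>0$. With the convention $0/0=0$, this gives

$$2d_1=\sum_{m,r}O_{mr}^2\frac{(x_m-y_r)^2}{x_m+y_r}=s-\sum_{m,r}O_{mr}^2\frac{4x_my_r}{x_m+y_r}. \tag{12}$$

Let $H$ be a real matrix with $H_{mr}=0$ whenever $x_m+y_r=0$. There is an orthogonal $Z$ with $\|H\|_*=\sum Z_{mr}H_{mr}$, and orthogonality gives $\sum Z_{mr}^2(x_m+y_r)=s$. By Cauchy–Schwarz,

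$$\|H\|_*^2\le s\sum_{m,r}\frac{H_{mr}^2}{x_m+y_r}.$$

The choice $H_{mr}=(x_m-y_r)O_{mr}$ has nuclear norm $T$, and the choice $H_{mr}=2\sqrt{x_my_r}\,O_{mr}$ has nuclear norm $2\mathcal F$. By (12), $T^2\le2sd_1$ and $4\mathcal F^2\le s^2-2sd_1$. Therefore

$$s-\sqrt{s^2-T^2}\le s-\sqrt{s^2-2sd_1}\le s-2\mathcal F=\mathcal P^2 .$$

This proves the first two inequalities of (9).

#### A.2.2 Upper bounds

The function $J_k$ is a normalized Fejér kernel:

$$J_k\Big(\frac\pi2-\phi\Big)=\Big(\frac{\sin((k+1)\phi)}{(k+1)\sin\phi}\Big)^2=\frac1{(k+1)^2}\sum_{r=0}^k\Big(1+2\sum_{m=1}^r\cos2m\phi\Big).$$

In particular $0\le J_k\le1$. Integrating,

$$\int_{\pi/2-\phi}^{\pi/2}J_k=\frac\phi{k+1}+\frac1{(k+1)^2}\sum_{r=1}^k\sum_{m=1}^r\frac{\sin2m\phi}{m}.$$

At $\phi=\pi/2$ this gives $\langle J_k\rangle=1/(k+1)$. The Fejér–Jackson inequality [11] states that $\sum_{m=1}^r\sin(mu)/m\ge0$ for all $r\ge1$ and $u\in[0,\pi]$. The last integral is therefore at least $\phi/(k+1)$. Subtracting it from the total,

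$$\int_0^\theta J_k\le\frac{\theta}{k+1}\qquad(0\le\theta\le\pi/2).$$

By Lemma 2, each level set $\{h>u\}$ is an interval $(0,\theta_u)$, possibly empty and possibly including its right endpoint. Hence

$$\langle J_kh\rangle=\frac2\pi\int_0^\infty\!\!\int_0^{\theta_u}J_k(\theta)\,d\theta\,du\le\frac1{k+1}\cdot\frac2\pi\int_0^\infty\theta_u\,du=\frac{\langle h\rangle}{k+1}.$$

Lemma 3 now gives $\mathcal D_k^2\ge\frac k{k+1}\mathcal P^2$. Also, since $h\le T$ and $1-J_k\ge0$,

$$\mathcal D_k^2\le T\,\langle1-J_k\rangle=\frac k{k+1}\,T.$$

These are the last two inequalities of (9). If $AB=0$, then $\mathcal F=0$ and $\mathcal P^2=s=T$, so both are equalities. ∎

### A.3 Proof of Proposition 4

We use the classical duality between moment matching and polynomial approximation, together with a variant of Bernstein's lower bound for approximating $|x|$ [2]. Let

$$f(u)=\sqrt{1-u^2},\qquad \mathcal V=\operatorname{span}\{u,\,1,\,u^2,\,u^4,\dots,u^{2k}\}.$$

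**Representations from lists.** Given $u_1,\dots,u_N\in[0,1]$, set $M=2N+1$ and choose orthonormal mean-zero vectors $p_1,\dots,p_N,q_1,\dots,q_N\in\mathbb R^M$. Let the $m$th columns of $X$ and $Y$ be

$$\sqrt{M/N}\;p_m\qquad\text{and}\qquad\sqrt{M/N}\,\big(f(u_m)p_m+u_mq_m\big).$$

With $G=I$, we have $K_X=\Pi_X/N$ and $K_Y=\Pi_Y/N$, where $\Pi_X$ and $\Pi_Y$ are orthogonal projections of rank $N$. By (1),

$$\mathcal P^2=2-\frac2N\sum_mf(u_m). \tag{13}$$

Every function of $K_X$ is a linear combination of $I$ and $\Pi_X$, and likewise for $K_Y$. The statistics of depth $k$ are therefore determined by $N$ and the numbers

$$\operatorname{Tr}\big[(\Pi_X\Pi_Y)^j\big]=\sum_m(1-u_m^2)^j,\qquad 1\le j\le k.$$

The eigenvalues of $\Delta$ are $\pm u_m/N$ and $0$, so $\mathcal R_\Delta$ is determined by $\sum u_m$ and $\sum u_m^2$. It suffices to find two lists of equal length on which each $g\in\mathcal V$ has the same mean, while the means of $f$ are far apart.

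**An approximation bound.** Let $g\in\mathcal V$, and let $b$ be its coefficient of $u$. Put $E(\phi)=(f-g)(|\cos\phi|)$. This equals $|\sin\phi|-b|\cos\phi|$ plus a linear combination of $\cos2m\phi$ with $0\le m\le k$. For $m>k$, it follows that

$$\frac1\pi\int_0^\pi E(\phi)\cos2m\phi\,d\phi=-\frac2\pi\cdot\frac{1-(-1)^mb}{4m^2-1}.$$

Choose $n\in\{3k-1,3k\}$ with $(-1)^nb\le0$, and define

$$\kappa(\phi)=\sum_{|r|<k}\Big(1-\frac{|r|}k\Big)\cos\big(2(n+2r)\phi\big)=\cos(2n\phi)\sum_{|r|<k}\Big(1-\frac{|r|}k\Big)\cos4r\phi .$$

The last sum is a nonnegative Fejér kernel with mean one, so $\frac1\pi\int_0^\pi|\kappa|\le1$. Each index $n+2r$ exceeds $k$ and has the parity of $n$. The weights $1-|r|/k$ are symmetric and sum to $k$. Integrating $E$ against $\kappa$ and applying Jensen's inequality,

$$\sup_{[0,1]}|f-g|\ \ge\ \frac2\pi\sum_{|r|<k}\frac{1-|r|/k}{4(n+2r)^2}\ \ge\ \frac{k}{2\pi n^2}\ \ge\ \frac1{18\pi k}\ >\ \frac1{60k}.$$

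**Matching lists.** Enumerate the rationals in $[0,1]$, and let $\Omega_r$ consist of the first $r$. The sets

$$\Big\{g\in\mathcal V:\ |f-g|\le\tfrac1{60k}\text{ on }\Omega_r\Big\}$$

are nested, compact for $r>2k$, and have empty intersection by the bound just proved. Hence one of them is empty. Call the corresponding finite set $\Omega$.

By duality between $\ell_\infty(\Omega)$ and $\ell_1(\Omega)$, there is $\mu\in\mathbb R^\Omega$ with

$$\sum_{u\in\Omega}\mu_ug(u)=0\quad\text{for all }g\in\mathcal V,\qquad\sum_{u\in\Omega}\mu_uf(u)>\frac{\|\mu\|_1}{60k}.$$

The linear constraints can be written with rational coefficients, and the inequality is strict and homogeneous. We may therefore take $\mu$ rational, and then integral. Since $1\in\mathcal V$, the positive and negative parts of $\mu$ have the same total $N=\|\mu\|_1/2$.

Use these two parts as the multiplicities of two lists of length $N$. Every $g\in\mathcal V$ has the same mean on both lists, and the mean of $f$ is larger on the first by more than $1/(30k)$. By (13), $\mathcal P'^2-\mathcal P^2>1/(15k)$. The multiplicative bound follows from $\mathcal P^2\le2$.

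**The case $k=1$.** For an integer $n\ge2$, the intermediate value theorem gives $\delta\in(0,1/n)$ with $1+n\sqrt\delta=\sqrt{n(1+\delta)}$. Let $N=n^2+1$. The first list has $n$ entries equal to $\sqrt{(1+\delta)/n}$ and is zero elsewhere. The second has one entry equal to $1$ and $n^2$ entries equal to $\sqrt\delta/n$.

The lists have equal sums and equal sums of squares. By (13), $N\mathcal P^2\to1$ as $n\to\infty$, whereas $N\mathcal P'^2\ge2$. The ratio $\mathcal P'^2/\mathcal P^2$ is at most $2$ by (8), so it tends to $2$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Let $\mathcal G$ be convolution with $\gamma$ on $L^2(\mathbb R;\mathbb R^M)$, and let $\mathcal G_L$ be its compression to $[0,L]$. The operator $\mathcal G_L$ is Hilbert–Schmidt, so it attains its norm. That norm is less than one, by Plancherel's theorem and the fact that $\|\Gamma(\omega)\|_{\mathrm{op}}<1$ for $\omega\ne0$.

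The disagreement $e=Xw-Yv$ is a centered Gaussian element of $L^2([0,L];\mathbb R^M)$ with covariance $\mathcal G_L\mathcal G_L^*$. Diagonalizing this covariance gives

$$2\log\mathbb E\exp\big(\tfrac12\|e\|^2\big)=-\log\det(I-\mathcal G_L^*\mathcal G_L)=\sum_{j\ge1}\frac1j\operatorname{Tr}\big[(\mathcal G_L^*\mathcal G_L)^j\big]. \tag{14}$$

Let $(\psi_n)$ be an orthonormal eigenbasis of $\mathcal G_L^*\mathcal G_L$, extended by zero to $\mathbb R$. Since $\|\mathcal G_L\psi_n\|\le\|\mathcal G\psi_n\|$, Jensen's inequality gives

$$\operatorname{Tr}\big[(\mathcal G_L^*\mathcal G_L)^j\big]\le\sum_n\langle\psi_n,\mathcal G^*\mathcal G\psi_n\rangle^j\le\sum_n\big\|(\mathcal G^*\mathcal G)^{j/2}\psi_n\big\|^2=L\,d_j . \tag{15}$$

The last equality holds because, by (4), $(\mathcal G^*\mathcal G)^{j/2}$ is convolution with a matrix kernel of squared $L^2$ norm $d_j$.

The trace on the left of (15) also equals

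$$\int_{[0,L]^{2j}}\operatorname{Tr}\prod_{m=1}^j\gamma(t_{2m}-t_{2m-1})\,\gamma(t_{2m}-t_{2m+1})\;dt,\qquad t_{2j+1}:=t_1 .$$

The integrand depends only on the $2j-1$ differences $t_m-t_1$. It is absolutely integrable in them because $\gamma$ is bounded and integrable. For fixed differences, the admissible values of $t_1$ have measure $(L-\max_mt_m+\min_mt_m)_+$. After division by $L$, the trace therefore converges to the integral over all differences. By Fourier inversion and (4), that integral is $d_j$.

Finally, divide (14) by $L$. By (15) and (5), dominated convergence applies to the sum over $j$, and the limit is $\sum_jd_j/j=\mathcal P^2$. ∎

*Proof of Corollary 2.* The readout is $Xw_a^*=\tilde X(I+a\tilde X^\top\tilde X)^{-1}\tilde X^\top z=A(1+aA)^{-1}z$. For $x,y>0$,

$$\int_0^\infty\Big(\frac x{1+ax}-\frac y{1+ay}\Big)^2da=x+y-2xy\,\frac{\log x-\log y}{x-y},$$

with the value at $x=y$ taken by continuity. The logarithmic mean lies between the geometric and arithmetic means. This integral therefore lies between $(\sqrt x-\sqrt y)^2$ and $(x-y)^2/(x+y)$. When $xy=0$, all three quantities equal $x+y$. By (11) and (12),

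$$\|A^{1/2}-B^{1/2}\|_F^2\le\int_0^\infty\mathbb E\|Xw_a^*-Yv_a^*\|^2\,da\le2d_1 .$$

The left side is at least $\mathcal P^2$ because $\operatorname{Tr}(A^{1/2}B^{1/2})\le\mathcal F$. The right side is at most $\min\{2\mathcal P^2,T\}$ by Proposition 3 with $k=1$. ∎
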